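# Universal Splitting of Three Operators with Stochastic Subgradients and No Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

AdapTos (Yurtsever, Gu and Sra, 2021) minimizes a convex loss over the intersection of two convex sets and adapts to the smoothness of the loss. Its best rate is $\tilde O(1/T)$, and its smooth and stochastic guarantees require a solution in the interior of the feasible set. We give a splitting method for $f+g+h$ with arbitrary closed convex $g$ and $h$. Given only a bound on the distance to a solution, its objective residual obeys the optimal bound for minimizing $f$ alone, without knowledge of the smoothness or the noise. For smooth $f$ and variance $\sigma^2$, this bound is $O(1/T^2+\sigma/\sqrt T)$. The infeasibility is $O(\log T/T)$ in every regime. We assume no constraint qualification, no bounded domain and no bounded stochastic gradients. If no distance bound is available, the method attains the same objective rates up to an additive $O(1/T)$, with $\tilde O(1/T)$ infeasibility, under the standing assumptions of AdapTos and wherever the solution lies. A lower bound shows that neither $1/T$ term can be avoided.

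## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+g(x)+h(x).\tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex and is accessed through possibly stochastic subgradients. The functions $g,h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, closed and convex, and each is accessed through its own prox-operator. We assume that (1) has a solution $x_\star$ with finite value $\phi_\star$.

A splitting method returns two points, $z\in\operatorname{dom}g$ and $x\in\operatorname{dom}h$. As in Yurtsever et al. (2021), we seek upper bounds on the *objective residual* $f(z)+g(z)+h(x)-\phi_\star$ and on the *infeasibility* $\|x-z\|$.

Yurtsever et al. (2021) obtained AdapTos by equipping Three Operator Splitting (TOS; Davis and Yin, 2017) with an AdaGrad step-size. Their Theorems 3–5 treat indicator functions $g$ and $h$ with bounded update directions. They ask whether one can dispense with an interior solution and whether general $g$ and $h$ can be allowed.

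**Contributions.** We achieve both with a new method, and we improve the rates. Section 3 contains the main result, which needs a bound on the distance to $x_\star$ but no regularity of the problem beyond convexity. Section 4 treats an unknown distance. Section 5 gives the lower bound. The objective residuals compare as follows.

| Loss $f$ | AdapTos (indicator $g,h$) | Theorem 1 (distance bound known) | Theorem 2 (nothing known) |
|---|---|---|---|
| Lipschitz | $\tilde O(T^{-1/2})$ | $O(T^{-1/2})$ | $O(T^{-1/2})$ |
| $\nu$-Hölder gradient | no better rate given | $O(T^{-(1+3\nu)/2})$ | $O(T^{-(1+3\nu)/2}+T^{-1})$ |
| Smooth | $\tilde O(T^{-1})$, interior solution | $O(T^{-2})$ | $O(T^{-1})$ |
| Smooth, stochastic | $\tilde O(T^{-1/2})$, interior solution | $O(T^{-2}+\sigma T^{-1/2})$ | $O(T^{-1}+\sigma T^{-1/2})$ |

Both theorems give $\tilde O(1/T)$ infeasibility in every row, for the same pair of points. Without an interior solution, the known infeasibility bound for AdapTos is $\tilde O(T^{-1/2})$, and it concerns a different average from the one in the objective bound.

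**Notation.** We translate coordinates so that the initial point is $0$, and we set $D:=\|x_\star\|$. The *modulus* of $\partial f$ on a convex set $\mathcal C$ is

$$\omega(s):=\sup\{\|u-u'\|:\ u\in\partial f(x),\ u'\in\partial f(x'),\ x,x'\in\mathcal C,\ \|x-x'\|\le s\}.$$

It is finite whenever $\mathcal C$ is bounded. Hölder smoothness means $\omega(s)\le Ls^\nu$. This covers Lipschitz functions ($\nu=0$) and smooth functions ($\nu=1$). We write $\log_+=\max\{\log,0\}$, and $\lesssim$ hides absolute constants only.

## 2 Background and related work

*Nonsmooth and stochastic settings.* For TOS with a horizon-dependent step-size, Yurtsever et al. (2021) prove an $O(1/\sqrt T)$ residual and $O(1/T)$ infeasibility. Their constants involve a fixed point of TOS, and hence a dual solution. For smooth $f$, the primal-dual methods of Chen et al. (2014) and Zhao et al. (2019) attain $O(1/T^2+1/T+\sigma/\sqrt T)$. Their step-sizes use the problem constants, and their bounds grow with the size of a dual solution or of the dual domain. Condat et al. (2026) obtain $O(1/T^2)$ when the dual problem is strongly convex. Kundu et al. (2018) treat intersections of sets by an exact penalty, under a regularity condition on the intersection.

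*Adaptive step-sizes.* Universal methods with line search are due to Nesterov (2015), and Luo (2022) gives a deterministic primal-dual version. Accelerated methods that also adapt to noise appear in Kavis et al. (2019), Joulani et al. (2020), Rodomanov et al. (2024), Zhao et al. (2025), and Wang and Yurtsever (2026). These assume a bounded domain or bounded iterates, while Kreisler et al. (2024) allow unbounded domains under light-tailed noise. All of these stochastic methods have a single proximal term, so on (1) they would need the prox-operator of $g+h$. Bojović et al. (2026) show that accumulating gradient norms prevents AdaGrad from adapting to smoothness on composite problems.

*Guarantees without multipliers.* The closest precedent for our main bound is the level-set approach (Aravkin et al., 2019; Deng et al., 2024). It produces super-optimal, nearly feasible points with little or no dependence on the multipliers. These works use deterministic oracles, function values and an outer root-finding loop. We know of no earlier splitting method with multiplier-free guarantees that adapts to smoothness and noise.

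**Borrowed ingredients.** Our two proximal steps run in parallel, as in Spingarn (1983), Eckstein and Svaiter (2008) and Raguet et al. (2013). We combine them with dual averaging (Nesterov, 2009), optimism (Rakhlin and Sridharan, 2013), and queries at the running average (Cutkosky, 2019). Cancelling gradient differences against Bregman terms follows Joulani et al. (2020). Liu (2025) observed that AdaGrad-type bounds adapt to heavy tails. The new element is a rejection rule whose step-size reductions pay for themselves in the analysis.

## 3 Splitting with a Known Distance Bound

Algorithm 1 keeps a primal sum $P_t$, a dual sum $Q_t$, and one scale $H_t$. The scale divides both sums and also sets the step-size.

> **Algorithm 1.**
>
> **Input:** $\alpha,\beta>0$, exponent $\kappa\in[0,1]$, radius $\rho\in(0,\infty]$.
>
> Set $P_1=Q_1=\bar z_0=0$ and $S_0=H_0=0$. Query a direction $u_0$ at $\bar z_0$.
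>
> **For** $t=1,2,\dots$:
>
> 1. Set $H\leftarrow\hat H_t:=\max\{H_{t-1},\ (\beta t^\kappa+S_{t-1})/\alpha\}$.
> 2. Form the *trial* $p=P_t/H$, $q=Q_t/H$, $\gamma=t/H$,
> $$z=\operatorname{prox}_{\gamma g}(p+q-\gamma u_{t-1}),\qquad x=\operatorname{prox}_{\gamma h}(p-q).$$
> 3. If $\max\{\|z\|,\|x\|,\|q\|\}>\rho$, *reject* the trial: set $H\leftarrow2H$ and return to step 2. Otherwise name the trial values $H_t,p_t,q_t,\gamma_t,z_t,x_t$.
> 4. Update the averages (2) and query $u_t$ at $\bar z_t$. Set $d_t=t(u_t-u_{t-1})$ and $S_t=(S_{t-1}^2+\|d_t\|^2)^{1/2}$.
> 5. Set $P_{t+1}=\frac12H_t(z_t+x_t)-\frac12d_t$ and $Q_{t+1}=Q_t+\frac12H_t(x_t-z_t)$.

The method uses no function values and no horizon. A rejected trial costs one call to each prox-operator and no subgradient.

**Ergodic sequence.** With $A_t:=t(t+1)/2$, the outputs and their errors are

$$\bar z_t=\frac1{A_t}\sum_{\tau=1}^t\tau z_\tau,\qquad \bar x_t=\frac1{A_t}\sum_{\tau=1}^t\tau x_\tau,\tag{2}$$

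$$\Phi_t:=f(\bar z_t)+g(\bar z_t)+h(\bar x_t)-\phi_\star,\qquad\delta_t:=\|\bar x_t-\bar z_t\|.$$

We assume that, for some unknown $a\in(1,2]$ and $\sigma\ge0$, and for all $t\ge0$,

$$\hat u_t:=\mathbb E[u_t\mid u_0,\dots,u_{t-1}]\in\partial f(\bar z_t),\qquad\mathbb E\|u_t-\hat u_t\|^a\le\sigma^a.\tag{3}$$

Bounded variance is the case $a=2$, and exact subgradients are the case $\sigma=0$.

**Lemma 1 (Rejected trials).** *Fix an iteration, and let $m(H)=\max\{\|z\|,\|x\|,\|q\|\}$ for the trial with scale $H$. Then*

$$m(H/2)\le2m(H)\qquad\text{and}\qquad\limsup_{H\to\infty}m(H)\le D.$$

Thus every iteration terminates if $\rho>D$. Moreover, a trial accepted after a rejection has $m(H)>\rho/2$.

**Theorem 1.** *Let $R>0$ satisfy $R\ge D$. Run Algorithm 1 under (3) with $\alpha=R$, $\rho=7R$, and any $\beta>0$ and $\kappa\in[0,1]$. Let $\omega$ be the modulus of $\partial f$ on $\{x:\|x\|\le29R\}$. Define the finite quantities*

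$$\varepsilon_T:=\frac{154R}{\sqrt T}\,\omega\!\left(\frac{11R}{T^{3/2}}\right)+\frac{44\sigma R}{T^{1-1/a}}+\frac{4\beta R}{T^{2-\kappa}},$$

$$\Gamma:=\phi_\star-\min_{\|z\|,\|x\|\le7R}\{f(z)+g(z)+h(x)\},\qquad\Theta_T:=\frac{T^{2-\kappa}(\Gamma+\varepsilon_T)}{\beta R}.$$

*Then, for every $T\ge1$,*

$$\mathbb E[\Phi_T]\le\varepsilon_T\qquad\text{and}\qquad\mathbb E[\delta_T]\le\frac{28R}{T}\,(5+2\log\Theta_T).\tag{4}$$

*The expected total number of rejections in the first $T$ iterations is at most $\log_2(T^\kappa\Theta_T)$. In addition, for every $\Lambda>0$,*

$$\mathbb E[\Phi_T+\Lambda\delta_T]\le\varepsilon_T+\frac{28\Lambda R}{T}\left(5+2\log_+\frac{28\Lambda T^{1-\kappa}}{\beta}\right).\tag{5}$$

For example, take $\kappa=0$, bounded variance, and $\omega(s)\le Ls^\nu$. Then

$$\mathbb E[\Phi_T]\lesssim\frac{LR^{1+\nu}}{T^{(1+3\nu)/2}}+\frac{\sigma R}{\sqrt T}+\frac{\beta R}{T^2},\qquad\mathbb E[\delta_T]=O\!\left(\frac{R\log T}{T}\right).$$

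The objective bound does not involve $g$ or $h$. In high dimension, its first two terms are optimal already for $h=0$ (Nemirovski and Yudin, 1983; see also Nesterov, 2015). The parameter $\beta$ can be taken very small, since $1/\beta$ enters only through logarithms.

*Proof sketch.* The dual averaging analysis bounds $A_T\Phi_T$ by roughly $H_TD^2$, plus errors due to the $d_t$, minus nonnegative terms $c_t$. The difficulty is that rejections can make $H_T$ very large when no multiplier exists. By Lemma 1, an iteration with a rejection has $c_t\ge H_t\rho^2/20$. This cancels the entire cost of the enlarged scale.

The surplus from this cancellation forces $\Phi_T$ to be negative when $H_T$ is large. Since $\Phi_T\ge-\Gamma$, the scale grows at most polynomially in expectation. Finally, summation by parts shows that $T\delta_T$ depends only logarithmically on $H_T$. Appendix D.1 has the full proof.

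**Corollary 1.** *Two cases of Theorem 1 give guarantees at the single point $\bar z_T$.*

*(i) If $h$ is $G_h$-Lipschitz and $\kappa=1$, then*

$$\mathbb E[\phi(\bar z_T)]-\phi_\star\le\varepsilon_T+\frac{28G_hR}{T}\left(5+2\log_+\frac{28G_h}{\beta}\right).$$

*(ii) If $g$ and $h$ are the indicators of closed convex sets $\mathcal G$ and $\mathcal H$, then $\bar z_T\in\mathcal G$ and*

$$\mathbb E[f(\bar z_T)]-f(x_\star)\le\varepsilon_T,\qquad\mathbb E[\operatorname{dist}(\bar z_T,\mathcal H)]\le\frac{28R}{T}(5+2\log\Theta_T).$$

*Here $\Gamma\le8R\|u_\star\|$ for any $u_\star\in\partial f(x_\star)$.*

*Proof.* (i) Use $\phi(\bar z_T)-\phi_\star\le\Phi_T+G_h\delta_T$ in (5). (ii) We have $\bar x_T\in\mathcal H$, and $f(x_\star)-f(z)\le\|u_\star\|\|x_\star-z\|$. ∎

Part (i) recovers the rate $O(1/T^2+1/T+\sigma/\sqrt T)$ with no logarithm in $T$ and no knowledge of $L$, $G_h$ or $\sigma$. The bounds in part (ii) do not depend on how the sets meet. They apply, for instance, to two balls that touch at one point, where a multiplier need not exist.

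**Remark 1.** The bound on $\Phi_T$ is one-sided, as are those of Yurtsever et al. (2021). A slightly infeasible pair can have a value below $\phi_\star$.

## 4 Splitting with an Unknown Distance

We now switch off the rejection rule and return to bounded directions. For the infeasibility bound only, we assume that there is a $V\ge0$ with

$$f(z)+g(z)+h(x)-\phi_\star\ge-V\|x-z\|\qquad\text{for all }x,z.\tag{6}$$

This follows from the standing assumption of Yurtsever et al. (2021) that the relative interiors of the domains intersect. Indeed, the sum rule then gives $v\in\partial h(x_\star)$ with $-v\in\partial(f+g)(x_\star)$, and $V=\|v\|$ works.

**Theorem 2.** *Run Algorithm 1 under (3) with $\rho=\infty$, $\kappa=1$, and any $\alpha,\beta>0$. Suppose that $\|u_t\|\le G$ almost surely for all $t$. Set*

$$\mu:=\max\{1,G/\beta\},\qquad K:=D^2/\alpha+2\mu\alpha,$$

*and let $\omega$ be the modulus of $\partial f$ on the set of points within distance $2K$ of $\operatorname{dom}g$. Then, for every $T\ge1$,*

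$$\mathbb E[\Phi_T]\le K\min\left\{\frac{10\,\omega(KT^{-3/2})}{\sqrt T}+\frac{4\sigma}{T^{1-1/a}},\ \frac{4G}{\sqrt T}\right\}+\frac{K(2\beta+4G)}{T}.\tag{7}$$

*If (6) holds, then with $\lambda:=5+2\log(3\mu\sqrt T)$,*

$$\mathbb E[\delta_T]\lesssim\frac\lambda T\left(\sqrt\mu\,D+\mu^2\sqrt\lambda\,\alpha+\frac{\mu\lambda\alpha V}{\beta}\right).\tag{8}$$

Each iteration now uses exactly one subgradient and one call to each prox-operator. Theorem 4 of Yurtsever et al. (2021) is stated for $f$ smooth on $\operatorname{dom}g$, whereas (7) uses a neighborhood of that set. Their proof, however, invokes a lemma for functions smooth on all of $\mathbb R^n$.

**Remark 2.** AdapTos itself cannot attain $\tilde O(1/t)$ without an interior solution, so a change of method is necessary. To see this, we adapt the example of Bojović et al. (2026) to indicator functions.

Take $\mathcal G=\mathbb R^2$, $\mathcal H=\{0\}\times\mathbb R$, and $f(x)=x_1+\psi(x_2)$. Here $\psi(s)=cs^6$ on $[-1,1]$, continued by its tangent lines. Since $\|\nabla f\|\ge1$, the step-sizes of AdapTos satisfy $\gamma_t\le\alpha/\sqrt{\beta+t}$. From $(0,1)$, its iterates are $(0,s_t)$ with $s_{t+1}=s_t(1-6c\gamma_ts_t^4)$.

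Choose $c=\sqrt\beta/(12\alpha)$. The inequality $(1-\theta)^{-4}\le1+30\theta$ on $[0,\frac12]$ gives $s_t^{-4}\le1+180c\sum_{\tau<t}\gamma_\tau=O(\sqrt t)$. The sequence $s_t$ decreases, so every average of the iterates up to time $t$ has residual at least $cs_t^6=\Omega(t^{-3/4})$.

## 5 Lower Bounds for Splitting

Let $f=0$. Consider a deterministic method that makes $m$ calls and then returns a pair $(z,x)$. In each call it chooses $g$ or $h$, a step-size and a point. It receives the proximal point and the value of the chosen function there. The next result uses a variant of the chain construction of Woodworth and Srebro (2016), arranged so that the method learns nothing about $D$.

**Theorem 3.** *Fix such a method, a number $\Lambda>0$, and a dimension $n\ge2m+2$. There are convex $\Lambda$-Lipschitz pairs $(g_D,h_D)$, indexed by $D\ge0$, with the following properties. The sum $g_D+h_D$ has a minimizer of norm $D$. The method returns the same $(z,x)$ for every $D$. Finally,*

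$$g_D(z)+h_D(x)-\min(g_D+h_D)\ \ge\ \Lambda\left(\frac{D}{m+1}-\|x-z\|\right).$$

First take $D=R$ and $\Lambda=\varepsilon/\delta$. Then residual $\varepsilon$ and infeasibility $\delta$ together require $m+1\ge R/(2\delta)$, however large $\varepsilon$ is. Hence the infeasibility in Theorem 1 is optimal up to its logarithm among deterministic methods. Algorithm 1 is deterministic when $f=0$ and $\sigma=0$.

Next take $\Lambda=1$, and suppose that the method is given no distance bound. Suppose its infeasibility on the instance $D=0$ is at most $\ell_m/(m+1)$, where $\ell_m$ is polylogarithmic in $m$. On the instance $D=\ell_m+1$, its residual is then at least $1/(m+1)$. This excludes every dimension-free residual bound $\operatorname{poly}(D)\,m^{-1-c}$ with $c>0$. So the order $1/T$ in (7) cannot be improved polynomially while keeping $\tilde O(1/T)$ infeasibility and polynomial dependence on an unknown $D$.

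## 6 Conclusions

Given a distance bound, splitting $g$ from $h$ costs only a constant factor in the worst-case objective residual. This holds for every Hölder exponent and noise level, and without a constraint qualification. Without a distance bound, a residual term of order $1/T$ appears.

Three questions are left open: (i) whether the logarithm in (4) is necessary; (ii) whether the logarithms in (8) can be removed; and (iii) what rates are possible for strongly convex nonsmooth $f$, a question of Yurtsever et al. (2021) that we have not addressed.

## Appendix A Preliminaries

For a proper closed convex function $\psi$ and $\gamma>0$, the map $\operatorname{prox}_{\gamma\psi}$ is nonexpansive, and

$$z=\operatorname{prox}_{\gamma\psi}(y)\iff\frac{y-z}{\gamma}\in\partial\psi(z)\iff\gamma(\psi(z)-\psi(w))\le\langle y-z,z-w\rangle\ \ \forall w.\tag{S.1}$$

We also use the inequality of B. Davis (1970): real martingale differences $\zeta_t$ satisfy

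$$\mathbb E\max_{t\le T}\Big|\sum_{\tau\le t}\zeta_\tau\Big|\lesssim\mathbb E\Big(\sum_{t\le T}\zeta_t^2\Big)^{1/2}.\tag{S.2}$$

Define the following vectors in $\mathbb R^{2n}$:

$$X=(x_\star,0),\qquad W_t=(P_t,Q_t),\qquad Y_t=(p_t,q_t)=W_t/H_t,$$

$$Y_t^+=(p_t^+,q_t^+)=\Big(\frac{z_t+x_t}2,\ q_t+\frac{x_t-z_t}2\Big),\qquad\Delta_t=Y_t^+-Y_t.$$

Step 5 and the parallelogram law give

$$W_{t+1}=H_tY_t^+-(d_t/2,0),\qquad2\|\Delta_t\|^2=\|z_t-p_t\|^2+\|x_t-p_t\|^2.\tag{S.3}$$

We also set

$$\xi_t=u_t-\hat u_t,\qquad M_T=\sum_{t=1}^Tt\langle\xi_t,x_\star-z_t\rangle,$$

$$B_t=f(\bar z_{t-1})-f(\bar z_t)-\langle\hat u_t,\bar z_{t-1}-\bar z_t\rangle\ge0,\qquad\mathcal B_T=\sum_{t=2}^TA_{t-1}B_t.$$

The quantities $H_t,\gamma_t,z_t,x_t$ are determined by $u_0,\dots,u_{t-1}$. Hence $\mathbb E[M_T]=0$ whenever $z_1,\dots,z_T$ are bounded by a deterministic constant.

## Appendix B Rejected Trials

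### B.1 Proof of Lemma 1

Let $\psi=g+\langle u_{t-1},\cdot\rangle$ and $y=p+q$. The trial with scale $H$ has $z=\operatorname{prox}_{\gamma\psi}(y)$. The trial with scale $H/2$ has $z'=\operatorname{prox}_{2\gamma\psi}(2y)$.

By (S.1), we also have $z=\operatorname{prox}_{2\gamma\psi}(2y-z)$. Nonexpansiveness gives $\|z'-z\|\le\|z\|$, so $\|z'\|\le2\|z\|$. The same argument with $\psi=h$ and $y=p-q$ gives $\|x'\|\le2\|x\|$. Since $q'=2q$, the first claim follows.

The function $\psi$ has an affine minorant and is finite at $x_\star$. Hence $\psi(x_\star)-\psi(w)\le c(1+\|w\|)$ for some $c\ge0$ and all $w$. Taking $w=x_\star$ in (S.1) gives

$$\|z\|^2\le(D+\|y\|+\gamma c)\|z\|+D\|y\|+\gamma c.\tag{S.4}$$

As $H\to\infty$, both $y$ and $\gamma$ tend to zero, so $\limsup\|z\|\le D$. The same holds for $x$, and $q\to0$. ∎

## Appendix C Basic Estimates

The lemmas in this appendix hold for any parameters for which the iterations terminate.

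**Lemma S.1.** *Let $c_t:=\|W_t\|^2(1/\hat H_t-1/H_t)+\frac12H_t\|\Delta_t\|^2\ge0$. For every $T\ge1$,*

$$A_T\Phi_T+\mathcal B_T+\sum_{t=1}^Tc_t+\hat H_{T+1}\Big\|\frac{W_{T+1}}{\hat H_{T+1}}-X\Big\|^2\le\hat H_{T+1}D^2+\sum_{t=1}^Te_t+M_T,\tag{S.5}$$

*where the errors $e_t$ satisfy*

$$e_t\le\frac{3\|d_t\|^2}{4H_t}\qquad\text{and, if }\rho<\infty,\qquad e_t\le\Big(\rho+\frac\alpha4\Big)\|d_t\|.\tag{S.6}$$

*Proof.* **Part 1: one iteration.** Apply (S.1) to both proximal steps with $w=x_\star$, and add. Dropping the index $t$ and using (S.3), we get

$$\begin{aligned}
&\gamma\big[\langle u_{t-1},z-x_\star\rangle+g(z)+h(x)-g(x_\star)-h(x_\star)\big]\\
&\quad\le\langle p+q-z,z-x_\star\rangle+\langle p-q-x,x-x_\star\rangle\\
&\quad=\langle q,z-x\rangle+\langle2p-z-x,p-x_\star\rangle-\|z-p\|^2-\|x-p\|^2\\
&\quad=-2\langle\Delta,Y-X\rangle-2\|\Delta\|^2\\
&\quad=2\langle\Delta,X\rangle+\|Y\|^2-\|Y^+\|^2-\|\Delta\|^2.
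\end{aligned}$$

Define

$$\ell_t:=t\big[\langle u_t,z_t-x_\star\rangle+g(z_t)+h(x_t)-g(x_\star)-h(x_\star)\big],$$

$$e_t:=\frac{\|W_{t+1}\|^2}{\hat H_{t+1}}-H_t\|Y_t^+\|^2+\langle d_t,z_t\rangle-\frac{H_t}2\|\Delta_t\|^2.$$

Multiply the inequality by $H_t=t/\gamma_t$ and add $\langle d_t,z_t-x_\star\rangle$ to both sides. Since $W_{t+1}-W_t=H_t\Delta_t-(d_t/2,0)$, we obtain

$$\ell_t\le2\langle W_{t+1}-W_t,X\rangle+\frac{\|W_t\|^2}{\hat H_t}-\frac{\|W_{t+1}\|^2}{\hat H_{t+1}}+e_t-c_t.$$

Sum over $t$, use $W_1=0$, and complete the square:

$$\sum_{t=1}^T\ell_t\le\hat H_{T+1}D^2-\hat H_{T+1}\Big\|\frac{W_{T+1}}{\hat H_{T+1}}-X\Big\|^2+\sum_{t=1}^T(e_t-c_t).\tag{S.7}$$

**Part 2: the averages.** We have $A_{t-1}(\bar z_t-\bar z_{t-1})=t(z_t-\bar z_t)$. Therefore

$$\begin{aligned}
A_tf(\bar z_t)-A_{t-1}f(\bar z_{t-1})-tf(x_\star)
&=t\big(f(\bar z_t)-f(x_\star)\big)+t\langle\hat u_t,z_t-\bar z_t\rangle-A_{t-1}B_t\\
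&\le t\langle\hat u_t,z_t-x_\star\rangle-A_{t-1}B_t.
\end{aligned}$$

Summing, and applying Jensen's inequality to $g$ and $h$, gives $A_T\Phi_T+\mathcal B_T\le\sum_t\ell_t+M_T$. Together with (S.7), this proves (S.5).

**Part 3: the errors.** Let $\theta=H_t/\hat H_{t+1}\in(0,1]$, and drop the index $t$. Expanding $\|W_{t+1}\|^2$ by (S.3) gives

$$e=\langle d,z-\theta p^+\rangle-(1-\theta)H\|Y^+\|^2-\frac H2\|\Delta\|^2+\frac{\theta\|d\|^2}{4H}.$$

We have $z-\theta p^+=(1-\theta)p^+-(q^+-q)$, with $\|p^+\|\le\|Y^+\|$ and $\|q^+-q\|\le\|\Delta\|$. Young's inequality then yields

$$e\le\frac{(1-\theta)\|d\|^2}{4H}+\frac{\|d\|^2}{2H}+\frac{\theta\|d\|^2}{4H}=\frac{3\|d\|^2}{4H}.$$

For the second bound, $\|z-\theta p^+\|=\|(1-\frac\theta2)z-\frac\theta2x\|\le\rho$. Also $H/\theta=\hat H_{t+1}\ge S_t/\alpha\ge\|d\|/\alpha$. Dropping the two nonpositive terms gives $e\le(\rho+\alpha/4)\|d\|$. ∎

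The next lemma is the source of the adaptation to smoothness and noise.

**Lemma S.2.** *Let $K>0$. Let $\omega$ be the modulus of $\partial f$ on a fixed convex set that contains the balls of radius $2K$ around $\bar z_1,\dots,\bar z_T$. Then*

$$KS_T-\mathcal B_T\le K\|\hat u_1-\hat u_0\|+5KT^{3/2}\omega(KT^{-3/2})+K\,\Xi_T,$$

*where $\Xi_T\ge0$ and $\mathbb E[\Xi_T]\le2\sigma T^{1+1/a}$.*

*Proof.* Let $\Xi_T=(\sum_{t=1}^Tt^2\|\xi_t-\xi_{t-1}\|^2)^{1/2}$. Since $a\le2$, comparison of the $\ell_2$ and $\ell_a$ norms, followed by Jensen's inequality, gives

$$\mathbb E[\Xi_T]\le T\Big(\sum_{t=1}^T\mathbb E\|\xi_t-\xi_{t-1}\|^a\Big)^{1/a}\le2\sigma T^{1+1/a}.$$

By the triangle inequality,

$$S_T\le\|\hat u_1-\hat u_0\|+S'+\Xi_T,\qquad S':=\Big(\sum_{t=2}^Tt^2\|\hat u_t-\hat u_{t-1}\|^2\Big)^{1/2}.$$

Write $S'=\sum_{t=2}^Tw_t\,t\|\hat u_t-\hat u_{t-1}\|$ with $w_t\ge0$ and $\sum_tw_t^2\le1$.

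For $t\ge2$ and any vector $v$ with $\|v\|=s\le2K$, convexity gives

$$f(\bar z_t)+\langle\hat u_t,\bar z_{t-1}+v-\bar z_t\rangle\le f(\bar z_{t-1}+v)\le f(\bar z_{t-1})+\langle\hat u_{t-1},v\rangle+s\,\omega(s).$$

The second inequality uses a subgradient at $\bar z_{t-1}+v$. Choosing $v$ along $\hat u_t-\hat u_{t-1}$, we get

$$s\|\hat u_t-\hat u_{t-1}\|\le B_t+s\,\omega(s).$$

Take $s=s_t:=2Kw_t/(t-1)$, so that $A_{t-1}s_t=Ktw_t$. Multiplying by $A_{t-1}$ and summing gives

$$KS'-\mathcal B_T\le K\sum_{t=2}^Ttw_t\,\omega(s_t).$$

Subdividing a segment shows that

$$\omega(s)\le(1+s/s_0)\,\omega(s_0)\qquad\text{for all }s\ge0,\ s_0>0.\tag{S.8}$$

With $s_0=KT^{-3/2}$, we conclude that

$$\sum_{t=2}^Ttw_t\,\omega(s_t)\le\omega(s_0)\sum_{t=2}^T\Big(tw_t+\frac{2t}{t-1}w_t^2T^{3/2}\Big)\le5T^{3/2}\omega(s_0).\qquad∎$$

**Lemma S.3.** *Let $r_T:=\max_{1\le t\le T}\max\{\|z_t\|,\|x_t\|,\|q_t\|\}$ and $\eta_T:=\alpha H_T/(\beta T^\kappa)\ge1$. Then*

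$$\delta_T\le\frac{4r_T}{T+1}(5+2\log\eta_T).$$

*Proof.* We have $q_1=0$ and $q_{t+1}=(H_t/H_{t+1})q_t^+$. Hence

$$\frac{A_T}2(\bar x_T-\bar z_T)=\sum_{t=1}^Tt(q_t^+-q_t)=Tq_T^++\sum_{t=1}^{T-1}t\Big(1-\frac{H_t}{H_{t+1}}\Big)q_t^+-\sum_{t=2}^Tq_t.$$

The sequence $H_t$ is nondecreasing and satisfies $H_t\ge\beta t^\kappa/\alpha$. Therefore

$$\sum_{t=1}^{T-1}t\Big(1-\frac{H_t}{H_{t+1}}\Big)\le\sum_{t=1}^{T-1}t\log\frac{H_{t+1}}{H_t}=\sum_{t=1}^T\log\frac{H_T}{H_t}\le T\log\eta_T+\kappa\log\frac{T^T}{T!}\le T(1+\log\eta_T).$$

Since $\|q_t\|\le r_T$ and $\|q_t^+\|\le2r_T$, we get $A_T\delta_T/2\le Tr_T(5+2\log\eta_T)$. ∎

## Appendix D Convergence Guarantees

### D.1 Proof of Theorem 1

By Lemma 1, every iteration terminates. The acceptance rule gives $r_T\le7R$, so $\mathbb E[M_T]=0$ and $\Phi_T\ge-\Gamma$. The number $\Gamma$ is finite by lower semicontinuity and compactness.

**Part 1: the errors.** We have $S_{t-1}\le\alpha H_t$ and $S_t\le S_{t-1}+\|d_t\|$. If $e_t>0$, then $d_t\ne0$, and the two bounds in (S.6) give

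$$e_t(S_t+S_{t-1})\le2S_{t-1}e_t+\|d_t\|e_t\le(\rho+2\alpha)\|d_t\|^2=9R\,(S_t^2-S_{t-1}^2).$$

Thus $e_t\le9R(S_t-S_{t-1})$ in all cases, and $\sum_{t\le T}e_t\le9RS_T$.

**Part 2: the rejections.** Suppose that iteration $t$ has a rejection. Then $\hat H_t\le H_t/2$, so (S.3) gives

$$c_t\ge H_t\Big(\|p_t\|^2+\|q_t\|^2+\tfrac14\|z_t-p_t\|^2+\tfrac14\|x_t-p_t\|^2\Big).$$

By Cauchy–Schwarz, $\|z_t\|^2\le5(\|p_t\|^2+\frac14\|z_t-p_t\|^2)$, and likewise for $x_t$. Hence $c_t\ge H_t\,m(H_t)^2/5$. The trial with scale $H_t/2$ was rejected, so Lemma 1 gives $m(H_t)>7R/2$. Therefore

$$c_t\ge\tfrac{49}{20}R^2H_t\ge2R^2H_t.$$

Let $b=(\beta(T+1)^\kappa+S_T)/R$. Let $\tau\le T$ be the last iteration with a rejection, with $\tau=0$ if there is none. Step 1 implies $\hat H_{T+1}=\max\{H_\tau,b\}$. Consequently,

$$\sum_{t=1}^Tc_t\ge2R^2H_\tau\ge2R^2(\hat H_{T+1}-b).$$

Insert this and Part 1 into (S.5). Using $D\le R$ and $H_T\le\hat H_{T+1}$, we obtain

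$$A_T\Phi_T+R^2H_T\le2\beta R(T+1)^\kappa+11RS_T-\mathcal B_T+M_T.$$

Apply Lemma S.2 with $K=11R$. This is allowed because $7R+2K=29R$. By (S.8),

$$\|\hat u_1-\hat u_0\|\le\omega(K)\le2T^{3/2}\omega(KT^{-3/2}).$$

Take expectations and divide by $A_T$. Since $A_T\ge T^2/2$ and $(T+1)^\kappa/A_T\le2T^{\kappa-2}$, we arrive at

$$\mathbb E\Big[\Phi_T+\frac{2\beta RT^{\kappa-1}}{T+1}\,\eta_T\Big]\le\varepsilon_T.\tag{S.9}$$

**Part 3: consequences.** The objective bound in (4) is immediate. Using $\Phi_T\ge-\Gamma$ and $T+1\le2T$ in (S.9) gives $\mathbb E[\eta_T]\le\Theta_T$. Lemma S.3 and Jensen's inequality then give the infeasibility bound in (4).

If $N$ trials are rejected in the first $T$ iterations, then $2^N\le H_T/\hat H_1=T^\kappa\eta_T$. Hence $\mathbb E[N]\le\log_2(T^\kappa\Theta_T)$.

Finally, (S.9) and Lemma S.3 imply

$$\mathbb E[\Phi_T+\Lambda\delta_T]\le\varepsilon_T+\frac R{T+1}\sup_{\eta\ge1}\big\{140\Lambda+56\Lambda\log\eta-2\beta T^{\kappa-1}\eta\big\}.$$

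For $c,k>0$ we have $\sup_{\eta\ge1}(c\log\eta-k\eta)\le c\log_+(c/k)$. This proves (5). ∎

### D.2 Proof of Theorem 2

There are no rejections, so $H_t=\hat H_t=(\beta t+S_{t-1})/\alpha$. We have $\|d_t\|\le2Gt$ and $S_t\le2Gt^{3/2}$. For each fixed $t$, the scale $H_t$ therefore lies in a deterministic compact subset of $(0,\infty)$. The constant $c$ in (S.4) can be chosen uniformly over $\|u_{t-1}\|\le G$. By induction, $r_T$ is bounded by a deterministic constant for each $T$. In particular, $\mathbb E[M_T]=0$.

Since $S_t+S_{t-1}\le2S_{t-1}+2Gt\le2\mu\alpha H_t$, we have

$$\frac{\|d_t\|^2}{H_t}\le2\mu\alpha(S_t-S_{t-1}),\qquad\sum_{\tau\le t}e_\tau\le2\mu\alpha S_t,\qquad H_{t+1}\le4\mu H_t.\tag{S.10}$$

The last bound follows from $\alpha(H_{t+1}-H_t)\le\beta+2Gt\le3\mu\beta t$.

**Part 1: the objective.** By (S.5) and (S.10),

$$A_T\Phi_T\le\frac{\beta(T+1)D^2}{\alpha}+KS_T-\mathcal B_T+M_T.$$

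We can bound $KS_T-\mathcal B_T$ by $2KGT^{3/2}$. We can also bound it by Lemma S.2, using $\|\hat u_1-\hat u_0\|\le2G$. Taking expectations and dividing by $A_T$ in each case gives (7).

**Part 2: boundedness.** For $t\le T$ we have $\eta_t=1+S_{t-1}/(\beta t)\le3\mu\sqrt T$. By (6) and Lemma S.3,

$$-A_t\Phi_t\le2V\lambda\,t\,r_T.$$

Define the martingale differences $\zeta_t=\gamma_t\langle\xi_t,x_\star-z_t\rangle$, and let $J=\max_{t\le T}|\sum_{\tau\le t}\zeta_\tau|$. We have $M_t=\sum_{\tau\le t}H_\tau\zeta_\tau$ with $H_\tau$ nondecreasing. Summation by parts gives $|M_t|\le2H_tJ$.

Apply (S.5) at time $t$ and keep only $c_t=H_t\|\Delta_t\|^2/2$ from the sum. Divide by $H_{t+1}\ge\max\{\beta t,S_t\}/\alpha$ and use (S.10):

$$\|Y_{t+1}-X\|^2+\frac{\|\Delta_t\|^2}{8\mu}\le Z:=D^2+2\mu\alpha^2+\frac{2\lambda\alpha V}{\beta}r_T+2J.$$

Since $Y_1=0$, it follows that $\|Y_t\|\le2\sqrt Z$ for all $t\le T$. By (S.3), both $\|z_t-p_t\|$ and $\|x_t-p_t\|$ are at most $4\sqrt{\mu Z}$. Thus

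$$r_T^2\le36\mu Z.\tag{S.11}$$

It remains to bound $\mathbb E[J]$. Both $\gamma_t$ and $u_{t-1}$ are determined before $u_t$ is drawn. The conditional mean minimizes conditional squared error, so

$$\mathbb E[\gamma_t^2\|\xi_t\|^2]\le\mathbb E[\gamma_t^2\|u_t-u_{t-1}\|^2]=\mathbb E[\|d_t\|^2/H_t^2].$$

By (S.10) and $H_{T+1}/H_1\le4\mu T^{3/2}$,

$$\sum_{t=1}^T\frac{\|d_t\|^2}{H_t^2}\le2\mu\alpha^2\sum_{t=1}^T\frac{H_{t+1}-H_t}{H_t}\le8\mu^2\alpha^2\log\frac{H_{T+1}}{H_1}\le16\mu^2\alpha^2\lambda.$$

Let $\hat r=(\mathbb E[r_T^2])^{1/2}<\infty$. Inequality (S.2) and Cauchy–Schwarz give

$$\mathbb E[J]\lesssim\mathbb E\Big[(D+r_T)\Big(\sum_{t=1}^T\gamma_t^2\|\xi_t\|^2\Big)^{1/2}\Big]\lesssim(D+\hat r)\,\mu\alpha\sqrt\lambda.$$

Taking expectations in (S.11), we obtain

$$\hat r^2\lesssim\mu D^2+\mu^2\alpha^2+\frac{\mu\lambda\alpha V}{\beta}\hat r+\mu^2\alpha\sqrt\lambda\,(D+\hat r).$$

Solving this quadratic inequality gives $\hat r\lesssim\sqrt\mu D+\mu^2\sqrt\lambda\,\alpha+\mu\lambda\alpha V/\beta$. Lemma S.3 gives $\mathbb E[\delta_T]\le4\lambda\hat r/T$, which proves (8). ∎

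## Appendix E Lower Bound

### E.1 Proof of Theorem 3

Let $k=m+1$. For orthonormal vectors $v_1,\dots,v_k$, chosen below, write $s_i(x)=\langle v_i,x\rangle$. Define

$$\psi_0=-s_1,\qquad\psi_i=(s_i-s_{i+1})_+\quad(1\le i<k),\qquad\psi_k=(s_k-D/\sqrt k)_+,$$

$$g_D=\frac\Lambda{\sqrt k}\sum_{i\text{ even}}\psi_i,\qquad h_D=\frac\Lambda{\sqrt k}\sum_{i\text{ odd}}\psi_i.$$

Within each sum, different terms involve different coordinates $s_i$. Hence both functions are $\Lambda$-Lipschitz. Their prox-operators act separately on the coordinates of each term and leave all other directions unchanged.

When the method submits its $j$-th query point $y_j$, choose a unit vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and $y_1,\dots,y_j$. All later vectors will also be orthogonal to $y_j$. Every term $\psi_i$ with $i\ge j$ then attains its minimum value $0$ at $y_j$, so the prox-operator leaves its coordinates unchanged. The terms with $i<j$ involve only $v_1,\dots,v_j$. Thus the answer to the call depends neither on the later vectors nor on $D$.

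After the method returns $(z,x)$, choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_m$, to $y_1,\dots,y_m$, and to $z$. This is possible because $n\ge2m+2$. Telescoping gives

$$g_D+h_D\ge\frac\Lambda{\sqrt k}\Big(-s_k+(s_k-D/\sqrt k)_+\Big)\ge-\frac{\Lambda D}k.$$

Equality holds throughout at $(D/\sqrt k)\sum_iv_i$, which has norm $D$. Since $s_k(z)=0$, the first inequality also gives $g_D(z)+h_D(z)\ge0$. Finally, $h_D(x)\ge h_D(z)-\Lambda\|x-z\|$, and the claim follows. ∎
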